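# Why LoRA Can Amplify Label Noise: Tight Limits on the Rank–Robustness Tradeoff

Claude

*Autonomous unpublished manuscript*

## Abstract

Steele (2026) argues that low rank protects LoRA from label noise, and that the best rank falls as the noise rate rises. We show that under cross-entropy the opposite can hold even with unlimited data, and we determine by how much. Our first two results concern linear classifiers with $d$ classes and linearly independent inputs, where full fine-tuning has zero error at every symmetric noise rate $\eta<1$.

First, on balanced tasks whose clean labels need only a rank-one update, the worst-case error of the optimal rank-$r$ adapter is exactly $\min\{1,\,2(d-1-r)/d\}$ for every $0<\eta\le 1/4$. For $\eta>1/2$ it is $1$ at every rank short of full. Second, the worst-case number of failing ranks is of order $\eta$ times the mean logit advantage of the clean solution, up to the trivial cap $d$. Third, with standard Gaussian features and a perfect pretrained classifier, any fixed noise rate drives the accuracy of the optimal adapter to zero whenever $r/d$ tends to a limit in $(0,1)$. Full fine-tuning again remains perfect.

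## 1 Introduction

Low-Rank Adaptation (LoRA; Hu et al., 2022) replaces a pretrained matrix $W_0\in\mathbb R^{d\times k}$ by $W_0+\Delta$, where $\operatorname{rank}\Delta\le r$. Steele (2026, Theorem 3.7) bounds its error on $n$ samples with noise rate $\eta$ by a clean approximation term plus $O((1+\eta)rd/n)$. That theorem is stated for squared loss. Remark 3.8 of the same paper extends its conclusion to cross-entropy, and the paper advises lowering the rank when labels are noisy.

**The missing term.** In this account, noise does harm only through memorization, so the harm vanishes as $n\to\infty$. But noise also changes the population objective by adding a penalty on confidence. Full fine-tuning can respond by shrinking the whole matrix, which changes no prediction. LoRA can shrink it in only $r$ directions. Doing so can distort the classifier and use up the rank that the task needs.

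**Contributions.**

1. **Worst-case error at each rank (Theorem 1).** For $0<\eta\le1/4$, each missing rank can cost two classes and no more. One task attains this at all ranks simultaneously. The cost per missing rank stays bounded for $\eta<1/2$. Above $1/2$, one missing rank can cost every class.
2. **The rank cost of noise (Theorem 2).** We bound the area under the error–rank curve and match the bound up to a constant factor. The rank needed in the worst case grows linearly with $\eta$.
3. **Collapse on Gaussian features (Theorem 3).** We determine the asymptotic form of the global optimum in an isotropic model and show that its accuracy tends to zero.
4. **Detection and repair (Section 4).** Steele's rank-discrepancy detector can flag exactly the clean samples. One trainable scalar reduces the worst-case area from order $d$ to $O(\ln d)$.

**Main message.** No guarantee of the form "clean approximation error plus terms that vanish with $n$" holds for the cross-entropy optimum at any intermediate rank.

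## 2 Related Work

**Rank selection for LoRA.** Zeng and Lee (2024) study the rank needed to represent a target model. Arunan (2026) gives upper and lower bounds of order $rd/n$, up to a logarithm, for low-rank targets. The lower bound there uses additive noise, which leaves the population target unchanged. Label noise moves the target. Liang et al. (2025) argue that LoRA is more exposed to untargeted poisoning than full fine-tuning, and Ma (2026) reports test loss that is not monotone in rank under label noise. We know of no earlier matching bounds, as a function of rank, on the classification error that label noise causes in the population limit.

**Convex losses under label noise.** The closest predecessor is Long and Servedio (2010), who show that random noise can defeat convex loss minimization over linear classifiers. Our anchor inputs adapt their use of a large-margin example. In their construction the unrestricted linear fit fails. In ours it is exactly right, and only the rank constraint causes errors. Mansour et al. (2023) stress the role of the model class in such failures. Symmetric losses (Ghosh et al., 2017) and loss correction (Patrini et al., 2017) avoid them by changing the objective. Lukasik et al. (2020) interpret label smoothing, whose objective is our noisy risk, as shrinkage.

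**Low-dimensional outputs.** Low-rank softmax layers cannot represent all distributions (Yang et al., 2018). A convex surrogate that is calibrated for every label distribution needs $d-1$ dimensions (Ramaswamy and Agarwal, 2016). In our setting the noise is uniform, the subspace is learned, and a perfect classifier lies within rank one of $W_0$.

**Tools.** Lemma 6 is a spectral-radius form of the paving argument for nonnegative matrices of Berman et al. (1988). The descent step in Theorem 2(a) follows the idea of greedy low-rank optimization (Shalev-Shwartz et al., 2011).

## 3 Theoretical Framework

### 3.1 Problem Setup

Let $d\ge3$. A *task* consists of a distribution of inputs $x\in\mathbb R^k$, clean labels $y^*(x)\in[d]$, and a matrix $W_0$. It is *balanced* if each class has probability $1/d$.

With probability $\eta$ the label is redrawn uniformly from $[d]$, so a fraction $\eta(1-1/d)$ of labels is wrong. Write $\theta=1-\eta$ and $q_y=\theta e_y+\frac\eta d\mathbf 1$. With $\operatorname{LSE}(z)=\ln\sum_ie^{z_i}$, the cross-entropy risk is

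$$R_\eta(W)=\mathbb E\big[\operatorname{LSE}(Wx)-\langle q_{y^*},Wx\rangle\big]=R_0(W)+\eta\operatorname{conf}(W).\tag{1}$$

Here $\operatorname{conf}(W)=\mathbb E\big[(Wx)_{y^*}-\frac1d\sum_i(Wx)_i\big]$ is the *confidence* of $W$.

The error $\operatorname{err}(W)$ is the probability that $y^*$ does not have the unique largest logit. Note that $\operatorname{err}(W)\le R_0(W)/\ln2$.

For $0<\eta<1$, a *rank-$r$ optimum* $\hat W_r$ is any global minimizer of $R_\eta(W_0+\Delta)$ over $\operatorname{rank}\Delta\le r$. Logits matter only modulo $\mathbf 1$, so $r=d-1$ is full fine-tuning.

**Definition.** A task is *tabular* if it is supported on finitely many linearly independent inputs. A tabular task is *easy* if some rank-one update has $R_0<\pi_{\min}\ln2$, where $\pi_{\min}$ is the least input probability.

On an easy task, any matrix whose clean risk is that small has zero error. Clean training therefore succeeds at every rank $r\ge1$.

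Put $\ell_y(z)=\mathrm{KL}(q_y\,\|\operatorname{softmax}z)$ and $\mathcal E(W)=\mathbb E\,\ell_{y^*}(Wx)$. Then $\mathcal E$ differs from $R_\eta$ by a constant, and $0\le\mathcal E\le R_\eta$. The function $\ell_y$ is strictly convex and coercive on $\mathbf 1^\perp$, with gradient $\operatorname{softmax}(z)-q_y$. In particular, tabular tasks have optima at every rank.

Centering the columns of $\Delta$ does not raise its rank. We may thus assume that all vectors $\Delta x$ lie in an $r$-dimensional *adapter space* $V\subseteq\mathbf 1^\perp$. On a tabular task they can be varied independently within $V$. Hence, for every input,

$$\hat W_rx\text{ minimizes }\ell_{y^*}\text{ on }W_0x+V,\quad\text{that is,}\quad\operatorname{softmax}(\hat W_rx)-q_{y^*}\perp V.\tag{2}$$

At $r=d-1$ the prediction is $q_{y^*}$, so **full fine-tuning has zero error on every tabular task**.

**Remark (scope).** We work with population risk, so memorization plays no role. The tabular lower bounds also hold for empirical risk minimization with probability tending to one as $n\to\infty$. Indeed, the ratio of empirical to population risk tends to one uniformly in $W$. Empirical optima therefore approach the compact set of population optima, and every misclassification we construct is strict.

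### 3.2 Theorem 1: Worst-Case Error at Each Rank

**Theorem 1.** *Let $0<\eta<1$, and let $c=d-1-r$ be the number of missing ranks.*

*(a) On any tabular task, every rank-$r$ optimum makes errors in at most $2c$ classes if $\eta\le1/4$, at most $3c$ classes if $\eta\le1/3$, and at most $6c$ classes if $\eta<1/2$.*

*(b) For every $\varepsilon>0$ there is an easy balanced tabular task on which, for all $0\le r\le d-2$, every rank-$r$ optimum satisfies*

$$\operatorname{err}(\hat W_r)\ge\min\{1,2c/d\}-\varepsilon.$$

*If $\eta>1/2$, the right side can be replaced by $1-\varepsilon$.*

The supremum of the error over easy balanced tabular tasks is therefore as follows.

| Noise rate | LoRA, $1\le r\le d-2$ | Full fine-tuning |
|---|---|---|
| $0<\eta\le1/4$ | exactly $\min\{1,2c/d\}$ | $0$ |
| $1/4<\eta<1/2$ | between $\min\{1,2c/d\}$ and $\min\{1,6c/d\}$ | $0$ |
| $1/2<\eta<1$ | exactly $1$ | $0$ |

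*Proof sketch.* By (2), all prediction residuals lie in a space of dimension $c$. For $\eta\le1/4$, a maximum-cut argument splits the classes with errors into two groups, each with linearly independent residuals. For (b), rare overconfident inputs steer the adapter into a subspace that cannot separate prescribed pairs of classes. Appendix A.1 has the complete proof.

**Interpretation.** The worst case is as bad at an arbitrarily small noise rate as at $\eta=1/4$. No accuracy at all is guaranteed until the rank reaches about $d/2$.

### 3.3 Theorem 2: The Rank Cost of Noise

Theorem 1 places no bound on the pretrained logits. The next result shows how large they must be for many ranks to fail.

**Theorem 2.** *(a) Consider a tabular task, $0<\eta<1$, and any $W^*$ with $\operatorname{rank}(W^*-W_0)\le r_0$. For any choice of optima,*

$$\sum_{r=r_0}^{d-1}\operatorname{err}(\hat W_r)\le\frac4{\theta^2}\big(R_0(W^*)+\eta\operatorname{conf}(W^*)\big).$$

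*(b) Let $0<\eta\le1/4$, $0<\varepsilon<1$ and $1\le m\le d-2$. There are a tabular task and a matrix $W^*$ with $\operatorname{rank}(W^*-W_0)=1$ such that*

$$R_0(W^*)\le\varepsilon,\qquad\operatorname{conf}(W^*)\le2\ln\frac d\varepsilon+\frac{32m}{\eta}\ln^2\frac{101}{\varepsilon},$$

*and every optimum of every rank $r\le m$ has error at least $1-\varepsilon$.*

*Proof sketch.* One extra rank lowers the risk by at least $\theta^2/4$ times the current error, and these gains telescope. For (b), we plant $m$ overconfident directions, each worth more to the optimizer than the task itself. A stability estimate shows that no adapter can serve both purposes. Appendix A.2 has the complete proof.

**Implications.** Fix a small $\varepsilon$ and let $\eta\le1/4$. Consider tabular tasks with a rank-one solution of clean risk at most $\varepsilon$ and confidence at most $\Gamma$, where $\Gamma\ge4\ln(d/\varepsilon)$. The least rank that achieves error below $1/2$ is, in the worst case,

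$$\Theta\big(\min\{d,\ 1+\eta\Gamma\}\big).$$

It increases with the noise rate.

### 3.4 Theorem 3: Collapse on Gaussian Features

The failure also occurs with no planted inputs, and with nothing left to learn.

**Theorem 3.** *Let $x\sim N(0,I_d)$, $y^*=\arg\max_jx_j$ and $W_0=\beta I$. Fix $\eta,\kappa\in(0,1)$, and let $d\to\infty$ with $\beta/\sqrt{\ln d}\to\infty$ and $r/d\to\kappa$. Then:*

*(a) $\operatorname{err}(W_0)=0$ and $R_0(W_0)\to0$.*

*(b) Full fine-tuning on noisy labels has zero error.*

*(c) Rank-$r$ optima exist, and every sequence of them has $\operatorname{err}(\hat W_r)\to1$.*

*Proof sketch.* A sharp estimate for Gaussian maxima reduces the nonconvex problem to one scalar variable. Up to small and low-rank corrections, every optimum shrinks $W_0$ by a constant factor on a subspace spread evenly over the classes. The true logit then falls a constant factor short of the largest one. Appendix A.3 has the complete proof.

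**Interpretation.** By (a), training on clean labels keeps the error near zero at every rank, so the collapse is caused by the noise. Since $\kappa$ can be close to one and $\operatorname{conf}(W_0)$ can be polylogarithmic, the tabular hypothesis cannot be dropped from Theorems 1(a) and 2(a).

## 4 Noise Detection and a Repair

### 4.1 Rank Discrepancy Can Be Reversed

Steele's RACT algorithm trains adapters of ranks $r_L<r_H$. It flags a sample if the high-rank loss minus the low-rank loss is at most $-\tau$.

**Proposition 4.** *Let $0<\eta<1$, $1\le r_L<r_H\le d-1$ and $0<\tau<\lambda:=\ln(1+\theta d/\eta)$. For every $\varepsilon>0$ there is an easy tabular task with the following property. Outside a set of inputs of probability $\varepsilon$, the rule applied to $\hat W_{r_L}$ and $\hat W_{r_H}$ flags a sample if and only if its label is correct.*

*Proof.* We use Lemma 7 of the appendix. Take two ordinary inputs with labels $1,2$ and pretrained logits $\ln q_2,\ln q_1$ respectively. Choose the subspaces so that $e_1-e_2\perp V_{r_L}$ and $e_1-e_2\in V_{r_H}$. Give the anchors total mass at most $\varepsilon$. For large $\Lambda$, an update along $e_1-e_2$ shows that the task is easy.

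On the input with label $1$, the optimal prediction is $q_2$ over $V_{r_L}$ and $q_1$ over $V_{r_H}$, by (2). The discrepancy is therefore $-\lambda$ for observed label $1$, $+\lambda$ for label $2$, and $0$ otherwise. The other input is symmetric. Lemma 7 makes the true discrepancies arbitrarily close to these values. ∎

Steele's Proposition 4.2 assumes $\eta n\ll r_H(d+k-r_H)$. Our example shows that its conclusion does not extend to large samples.

### 4.2 One Trainable Scalar

**Proposition 5.** *On a tabular task with $0<\eta<1$, let $W_r$ come within $1/d$ of the infimum of $R_\eta$ over $\{sW_0+\Delta:s\in\mathbb R,\ \operatorname{rank}\Delta\le r\}$. Then, for every $W_0$,*

$$\sum_{r=0}^{d-1}\operatorname{err}(W_r)\le\frac{4(1+\ln d)}{\theta^2},$$

*where the term $r=0$ refers to the rescaled model.*

*Proof.* Let $\mathcal E_r$ be the infimum of $\mathcal E$ over this class. Inequality (3) below gives $\frac{\theta^2}4\operatorname{err}(W_r)\le\mathcal E_r-\mathcal E_{r+1}+1/d$. Sum over $r$, and take $s=0$ to see that $\mathcal E_0\le\ln d$. ∎

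Without the scalar, Theorem 1(b) makes this sum about $3d/4$. Tan et al. (2026) found experimentally that a trainable output scale also matters for memorization.

## 5 Limitations

**Intermediate noise.** We do not determine the exact worst case for $1/4<\eta\le1/2$. The bound $2c$ is false near the top of this range, as the remark ending Appendix A.1 shows.

**Model and training.** The results concern global optima for a linear softmax layer. They do not cover early stopping, and they are compatible with low rank reducing variance on small samples.

**The examples.** The tabular constructions use rare inputs with large logits. Theorem 2(b) and Proposition 4 use unbalanced classes. Theorem 3 has neither feature, but it is asymptotic and its classes have small margins.

## 6 Conclusion

Label noise gives an adapter a second job, which is to remove the confidence of the frozen model. That job can require nearly full rank even when the clean task requires rank one. On tabular tasks with $\eta\le1/4$, we found its exact worst-case price at each rank and the order of the number of ranks it can consume.

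**Open questions.** What is the exact curve for $1/4<\eta\le1/2$? Which conditions on the features, weaker than linear independence, preserve the upper bounds?

## Appendix A. Extended Proofs

### A.1 Complete Proof of Theorem 1

Write $\rho(\cdot)$ for spectral radius.

**Lemma 6.** *Let $N$ be a nonnegative square matrix with zero diagonal, whose row sums are all less than an integer $t$. Its index set can be partitioned into at most $t$ sets $A$, each with $\rho(N_{AA})<1$.*

*Proof.* Assume there are at least two indices. Spectral radii of nonnegative matrices are monotone in the entries, so we may make all off-diagonal entries positive while keeping the row sums below $t$. By Perron–Frobenius, there are positive vectors $a,b$ with $a^\top N=\rho a^\top$ and $Nb=\rho b$, where $\rho<t$.

Give the edge $\{i,j\}$ weight $\omega_{ij}=a_iN_{ij}b_j+a_jN_{ji}b_i$. The total weight at $i$ is $2\rho a_ib_i$. Choose a partition into $t$ possibly empty parts that minimizes the weight inside parts. Each $i$ has weight at most $2\rho a_ib_i/t$ inside its own part, since otherwise moving it would improve the partition.

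Let $A$ be a nonempty part, and let $(b_if_i)_{i\in A}$ be a nonnegative eigenvector of $N_{AA}$ for $\rho(N_{AA})$. Then

$$\rho(N_{AA})\sum_{i\in A}a_ib_if_i^2=\sum_{i,j\in A}a_iN_{ij}b_jf_if_j\le\frac12\sum_{i\in A}f_i^2\sum_{j\in A}\omega_{ij}\le\frac\rho t\sum_{i\in A}a_ib_if_i^2.\qquad∎$$

**Proof of Theorem 1(a).**

**Step 1: A matrix of mistakes.** Let $S$ be the set of classes that contain a misclassified input. For each $y\in S$ choose one such input, and let $p_y$ be its predicted distribution. Put $a_y=p_y(y)$. Some class $j(y)\ne y$ has $p_y(j(y))\ge a_y$. Since $d\ge3$ and $p_y$ is positive, $a_y<1/2<\theta$. Define a matrix on $S$ by

$$N_{yy}=0,\qquad N_{yj}=\frac{p_y(j)}{\theta-a_y}\quad(j\ne y).$$

**Step 2: If $\rho(N_{AA})<1$, then $|A|\le c$.** By (2), the vectors $p_y-q_y$ lie in $\mathbf 1^\perp\cap V^\perp$, which has dimension $c$. If $|A|>c$, there is a nontrivial relation $\sum_{y\in A}\alpha_y(p_y-q_y)=0$. Change its sign if needed so that $\sum_y\alpha_y\ge0$. Then some $\alpha_y$ is positive. For $j\in A$, coordinate $j$ of the relation gives

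$$\sum_{y\in A}\alpha_yp_y(j)=\theta\alpha_j+\frac\eta d\sum_{y\in A}\alpha_y\ge\theta\alpha_j.$$

Hence the nonzero nonnegative vector $h_y=(\theta-a_y)\max\{\alpha_y,0\}$ satisfies $h^\top\le h^\top N_{AA}$ coordinatewise. Iterating this contradicts the fact that the powers of $N_{AA}$ tend to zero.

**Step 3: Partitioning.** Row $y$ of $N$ sums to at most $(1-a_y)/(\theta-a_y)$. Since $a_y<1/2$, this is below $2$ when $\theta\ge3/4$, and below $3$ when $\theta\ge2/3$. Lemma 6 and Step 2 give $|S|\le2c$ and $|S|\le3c$ respectively.

Now assume only $\theta>1/2$. Consider the graph on $S$ with edges $\{y,j(y)\}$ for $j(y)\in S$. Each subgraph has at most as many edges as vertices, so it has a vertex of degree at most two. The graph is therefore 3-colourable. Within one colour class, row $y$ of $N$ sums to at most $(1-2a_y)/(\theta-a_y)<2$. Applying Lemma 6 to each colour class gives $|S|\le6c$. ∎

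The lower bound uses the following way to prescribe the adapter space. On a tabular task, the pretrained logits of the inputs can be chosen freely.

**Lemma 7.** *Fix $0<\eta<1$, $\Lambda>0$ and a basis $v_1,\dots,v_{d-1}$ of $\mathbf 1^\perp$. Put $V_r=\operatorname{span}(v_1,\dots,v_r)$. Form a tabular task from finitely many* ordinary *inputs with fixed labels and logits, together with $d-1$* anchors. *Anchor $j$ has a label $y_j\in\arg\max_iv_j(i)$ and logits $\Lambda e_{y_j}+T_jv_j$. Fix positive probabilities for all inputs.*

*For every $\gamma>0$, the numbers $T_j>0$ can be chosen so that the following holds for every $r$ and every rank-$r$ optimum. On each ordinary input $x$, the logits are within $\gamma$, modulo $\mathbf 1$, of the minimizer of $\ell_{y^*}$ on $W_0x+V_r$.*

*Proof.* By strict convexity and coercivity, the minimizer on $W_0x+V$ depends continuously on the $r$-dimensional space $V$. By (2), it suffices to make $\operatorname{dist}(v_j,V)$ small for all $j\le r$.

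Cancelling $T_jv_j$ on the first $r$ anchors is a rank-$r$ update whose risk does not depend on $T_1,\dots,T_r$. By coercivity, the centered logits of a rank-$r$ optimum are bounded independently of those numbers. Hence

$$T_j\operatorname{dist}(v_j,V)\le C_r(T_{r+1},\dots,T_{d-1})\qquad(j\le r).$$

Choose $T_{d-1},\dots,T_1$ in that order. When $T_j$ is chosen, every $C_r$ with $r\ge j$ is already fixed, so $T_j$ can be taken large enough for all of them. ∎

On every anchor, the true pretrained logit exceeds all others by at least $\Lambda$, whatever the $T_j$ are. Its clean loss is thus at most $de^{-\Lambda}$.

**Proof of Theorem 1(b).** In each construction below we specify a basis $u_1,\dots,u_{d-1}$ of $\mathbf 1^\perp$. We apply Lemma 7 to the dual basis in reverse order, so that

$$V_r=\{v\in\mathbf 1^\perp:v\perp u_1,\dots,u_c\}.$$

Give the anchors total probability below $\min\{\varepsilon,1/d\}$. Add one ordinary input per class, with the probability that makes the task balanced.

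**Step 1: Any noise rate.** Pair the classes by $(2j-1)'=2j$ and $(2j)'=2j-1$. If $d$ is odd, put $d'=d-1$. The vectors $u_j=e_{2j-1}-e_{(2j-1)'}$ for $j\le\lceil d/2\rceil$ are independent. Extend them to a basis. Give the ordinary input of class $y$ the logits

$$\Lambda(e_y+e_{y'})+e_{y'}.$$

Let $\xi_i=(-1)^i$. Adding $\frac{\Lambda+1}2\xi_y\xi$ to the ordinary input of each class $y$ is a rank-one update, and it gives every input margin at least $\Lambda$. The task is therefore easy for large $\Lambda$.

If $y\le\min\{d,2c\}$, every $v\in V_r$ has $v_y=v_{y'}$. Throughout $W_0x+V_r$, class $y'$ thus beats class $y$ by exactly $1$. Lemma 7 gives the claimed error.

**Step 2: Noise above one half.** Take $u_1=e_1-\mathbf 1/d$ and extend it to a basis. Choose $\delta>0$ with $\eta(1-\delta)>\theta$. For $y\ne1$, use the logits $\ln p_y$, where

$$p_y=q_y+\eta(1-\delta)u_1=\theta e_y+\eta(1-\delta)e_1+\tfrac{\eta\delta}d\mathbf 1.$$

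For class $1$, use the logits $-e_1$. Every ordinary input is strictly misclassified, and its residual is parallel to $u_1$. These logits are therefore already optimal over $V_r$ for every $r\le d-2$. Lemma 7 gives error at least $1-\varepsilon$.

Finally, a rank-one update can raise the first logit on the ordinary input of class $1$ and lower it on the other ordinary inputs. As this update grows, their clean losses tend to limits of at most $\eta\delta/\theta$. Small $\delta$ and large $\Lambda$ make the task easy. ∎

**Remark.** Identify five classes with $\mathbb Z_5$, and let $V_2$ be spanned by $\cos(2\pi i/5)$ and $\sin(2\pi i/5)$. The uniform law on $\{-1,0,1\}$ has mean cosine $(1+\sqrt5)/6$. For any smaller $\theta>0$, move a little mass from $0$ to $\pm1$ and mix with the uniform law on $\mathbb Z_5$. This gives a positive symmetric law with mean cosine $\theta$ whose mode is not $0$. Its five shifts satisfy (2). By Lemma 7, five classes can be lost with $c=2$ once $\eta>(5-\sqrt5)/6\approx0.461$.

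### A.2 Complete Proof of Theorem 2

**Proof of (a).** Fix any $W$, and let $g(x)=\operatorname{softmax}(Wx)-q_{y^*}$. For $\xi\in\{\pm1\}^d$, subtract $\langle g(x),\xi\rangle\xi$ from the logits of each input. On a tabular task this is an update of rank at most one.

The second derivative of $\operatorname{LSE}$ along $\xi$ is the variance of a $\pm1$ variable, so it is at most $1$. The loss at $x$ therefore falls by at least $\frac12\langle g(x),\xi\rangle^2$. For uniformly random $\xi$, this has mean $\frac12\|g(x)\|_2^2$.

If $x$ is misclassified, then $g_j-g_{y^*}\ge\theta$ for some $j$, so $\|g(x)\|_2^2\ge\theta^2/2$. Hence some $\Delta$ of rank at most one satisfies

$$\mathcal E(W+\Delta)\le\mathcal E(W)-\frac{\theta^2}4\operatorname{err}(W).\tag{3}$$

Thus $\frac{\theta^2}4\operatorname{err}(\hat W_r)\le\mathcal E(\hat W_r)-\mathcal E(\hat W_{r+1})$. Sum over $r$, and use $\mathcal E(\hat W_{r_0})\le R_\eta(W^*)$ together with (1). ∎

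**Proof of (b).**

**Step 1: The task.** Set

$$\Lambda=\ln\frac d\varepsilon,\quad K=\ln\frac5\varepsilon,\quad\nu=\frac\varepsilon\Lambda,\quad\delta=\frac1{16(K+3)},\quad T=\frac{2md(K+3)}{\nu\eta\delta}.$$

Note that $\Lambda>1$ and $\delta<1/64$. The clean labels are $y\in\{d-1,d\}$, and $y'$ denotes the other one. For each $y$ there are:

- one ordinary input, of probability $(1-\nu)/2$, with logits $\Lambda(e_y+e_{y'})+e_{y'}$;
- $m$ anchors $(j,y)$ for $j\in[m]$, each of probability $\nu/(2m)$, with logits $\Lambda e_y-Te_j$.

Define $W^*$ by adding $\frac{\Lambda+1}2(e_y-e_{y'})$ to the ordinary input with label $y$. This update has rank one and makes all margins at least $\Lambda$, so $R_0(W^*)\le\varepsilon$. Also,

$$\operatorname{conf}(W^*)\le2\Lambda+\nu T/d=2\Lambda+32(K+3)^2m/\eta,$$

and $K+3\le\ln(101/\varepsilon)$. It remains to show that an optimum of rank $r\le m$ misclassifies both ordinary inputs.

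**Step 2: Ordinary inputs move a bounded amount.** Write $\operatorname{osc}(v)=\max v-\min v$. On an ordinary input, the pretrained prediction gives probability at least $1/5$ to $y$ and at least $\varepsilon/(5d)$ to each class. So $\ell_y\le K$ there. By (2), the same bound holds at the optimum.

The terms of $\mathrm{KL}(q\|p)=\sum_i[q_i\ln(q_i/p_i)-q_i+p_i]$ are nonnegative. Thus $\ell_y(z)\le K$ implies

$$\ln(1/p_i)\le K/q_i+1+\ln(1/q_i)\le(K+1)d/\eta,$$

and so $\operatorname{osc}(z)\le(K+1)d/\eta$. The update $v$ on an ordinary input therefore satisfies

$$\operatorname{osc}(v)\le2(K+1)d/\eta.\tag{4}$$

**Step 3: The cost of the anchors.** Put $\phi_y(v)=\max v-\langle q_y,v\rangle$. The noisy cross-entropy at logits $\Lambda e_y+v$ lies between $\phi_y(v)-\Lambda$ and $\phi_y(v)+2\Lambda$. If $v_y=0$, then $\eta\le1/4$ gives

$$\phi_y(v)=\max v+\frac\eta d\|v\|_1-\frac{2\eta}d\|v_+\|_1\ge\frac\eta d\|v\|_1+\frac12\max v.$$

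Write the optimal update on anchor $(j,y)$ as $Ta_j^y$, shifted by a multiple of $\mathbf 1$ so that $a_j^y(y)=0$. Compare the optimum with the rank-$r$ update that adds $Te_j$ to the anchors with $j\le r$ and changes nothing else. Since $\phi_y(-e_j)=\eta/d$,

$$\frac{\nu T}{2m}\Big[\sum_{y,j}\phi_y(a_j^y-e_j)-2(m-r)\frac\eta d\Big]\le K+3\nu\Lambda\le K+3.$$

By the choice of $T$,

$$\sum_y\Big[\sum_{j\le m}\|a_j^y-e_j\|_1-(m-r)\Big]+\frac d{2\eta}\sum_{y,j}\big(a_j^y(y')\big)_+\le\delta.\tag{5}$$

**Step 4: The adapter space is nearly a coordinate subspace.** Fix $y$. Let $s_j$ be the squared Euclidean distance from $e_j$ to the $r$-dimensional space $\{v-v_y\mathbf 1:v\in V\}$. Then

$$\sum_{j\le m}s_j\ge m-r,\qquad\|a_j^y-e_j\|_1\ge\sqrt{s_j}\ge s_j.$$

Each bracket in (5) is therefore nonnegative, and so at most $\delta$. It follows that $\sum_js_j\le m-r+\delta$ and $\sum_j(\sqrt{s_j}-s_j)\le\delta$.

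Let $I^y=\{j\le m:s_j<1/4\}$. We have $\sqrt s-s\ge s$ for $s<1/4$, and $\sqrt s-s\ge(1-s)/3$ for $1/4\le s\le1$. Hence

$$\sum_{j\in I^y}s_j\le\delta,\qquad\sum_{j\in[m]\setminus I^y}(1-s_j)\le3\delta.$$

The integer $m-|I^y|$ is then within $4\delta$ of $m-r$, so $|I^y|=r$. Moreover,

$$\sum_{j\in I^y}\|a_j^y-e_j\|_1\le\delta+\sum_{j\in I^y}s_j\le2\delta.\tag{6}$$

By (6), $\|\sum_{j\in I^y}t_ja_j^y\|_\infty\ge(1-2\delta)\|t\|_\infty$. These $r$ vectors thus form a basis of $V$ modulo $\mathbf 1$, and the coefficients of any $v\in V$ satisfy

$$\|t\|_\infty\le2\operatorname{osc}(v).\tag{7}$$

The two index sets coincide. Suppose $j\in I^{y'}\setminus I^y$, and put $v=a_j^{y'}$. By (6), $v_j-v_y\ge1-2\delta$ and $\operatorname{osc}(v)\le1+2\delta$. Expanding $v$ in the basis for $y$ gives $|v_j-v_y|\le4\delta\operatorname{osc}(v)$, a contradiction. Write $I$ for the common set.

**Step 5: The two labels cannot be separated.** Let $F(v)=v_{y'}-v_y$ and $D=\sum_{j\in I}|F(a_j^y)|$. By (7), $|F(v)|\le2D\operatorname{osc}(v)$ on $V+\mathbb R\mathbf 1$. For $j\in I$,

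$$|F(a_j^y)|\le\big(a_j^y(y')\big)_++\big(a_j^{y'}(y)\big)_++\big|F(a_j^y-a_j^{y'})\big|.$$

Sum over $I$, and use (5), (6) and $\operatorname{osc}(v)\le\|v\|_1$. This gives $D\le2\eta\delta/d+8\delta D$, so $D\le4\eta\delta/d$.

By (4), the update on an ordinary input has $|F(v)|\le16(K+1)\delta<1$. The wrong label led by $1$ before the update, so it still leads. The error is at least $1-\nu\ge1-\varepsilon$. ∎

### A.3 Complete Proof of Theorem 3

For a finite set $Z\subset\mathbb R^d$, let $w(Z)=\mathbb E\max_{a\in Z}\langle a,x\rangle$. For a matrix, $w$ refers to its set of rows. Vector norms are Euclidean. We use the following standard facts; see Vershynin (2018) for background.

- Orthogonal projection does not increase $w$, and $w(Z)\le\sqrt{2\ln|Z|}\max_{a\in Z}\|a\|$.
- An $L$-Lipschitz function of a standard Gaussian vector has variance at most $L^2$.
- Sudakov's inequality: an $h$-separated subset of $Z$ has at most $\exp(Cw(Z)^2/h^2)$ points, for an absolute constant $C$.
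- For independent standard normals $g_i$, both $\mathbb E\max_{i\le N}g_i$ and $\gamma_N:=\mathbb E\max_{i\le N}|g_i|$ are asymptotic to $\sqrt{2\ln N}$.

**Lemma 8.** *For every finite $Z$ and every $N\ge1$, there is an orthogonal projection $\Pi$ with kernel of dimension at most $2N+1$ such that*

$$\max_{a\in Z}\|\Pi a\|\le\Big(1+\frac2{\gamma_N}\Big)\frac{w(Z)}{\gamma_N}.$$

*Proof.* After projecting out one point, we may assume $0\in Z$. Choose $a_1,\dots,a_N\in Z$ greedily, each farthest from the span of its predecessors. Let $h$ be the largest distance from a point of $Z$ to the final span.

Given the earlier inner products, $\langle a_i,x\rangle$ is Gaussian with variance at least $h^2$. It therefore lies in $[-t,t]$ with probability at most $\mathbb P(h|g_1|\le t)$. Hence

$$h\gamma_N\le\mathbb E\max_{a\in Z}|\langle a,x\rangle|.$$

The right side is $\mathbb E\max\{f(x),f(-x)\}$, where $f(x)=\max_{a\in Z}\langle a,x\rangle\ge0$. It is at most $2w(Z)$. By the variance bound, it is also at most $w(Z)+\max_{a\in Z}\|a\|$.

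Project out the chosen span. By the first estimate, all remaining norms are at most $2w(Z)/\gamma_N$. Repeat the procedure on the projected set, now using the second estimate. ∎

Put $\mu=\mathbb E\max_jx_j\sim\sqrt{2\ln d}$ and $H=I-\mathbf 1\mathbf 1^\top/d$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function.

**Step 1: The pretrained model.** Its error is zero. Its clean risk is at most $\mathbb E\sum_{j\ne y^*}e^{-\beta(x_{y^*}-x_j)}$. For $t\le\beta/2$ we have $\int_0^\infty e^{-\beta s}\varphi(t-s)\,ds\le2\varphi(t)/\beta$. Splitting according to whether $x_{y^*}\le\beta/2$ and integrating by parts,

$$R_0(W_0)\le\frac2\beta\,d(d-1)\int\varphi^2\Phi^{d-2}+d^2e^{-\beta^2/8}=\frac{2\mu}\beta+d^2e^{-\beta^2/8}\to0.$$

This proves (a).

**Step 2: Full fine-tuning.** Replacing $W$ by $HW$ changes no prediction, so assume $W=HW$. By symmetry, $\mathbb E[x_i1_{y^*=j}]$ equals $\mu/d$ if $i=j$ and $-\mu/(d(d-1))$ otherwise. Hence $\mathbb E(Wx)_{y^*}=\mu\operatorname{tr}W/(d-1)$, and

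$$R_\eta(W)=\mathbb E\operatorname{LSE}(Wx)-\frac{\theta\mu}{d-1}\operatorname{tr}W\ge\eta\,w(W).\tag{8}$$

On centered matrices the risk is therefore coercive, and optima exist at every rank. It is also strictly convex and invariant under conjugation by permutations. The unconstrained minimizer is thus a multiple of $H$. The multiple is positive, because the derivative at $0$ in direction $H$ is $-\theta\mu$. This proves (b).

**Step 3: A scalar problem.** Let $M=H\hat W_r/\beta$, with rows $M_j$. Then $\operatorname{rank}(M-I)\le r+1$. Put $\sigma=w(M)/\mu$ and $\tau=\operatorname{tr}M/(d-1)$. The true logit lies between the smallest and the largest, so $|\tau|\le\sigma$. Since $0\le\operatorname{LSE}-\max\le\ln d=o(\beta\mu)$, equation (8) gives

$$R_\eta(\hat W_r)/(\beta\mu)=\sigma-\theta\tau+o(1).$$

Define

$$s(u)=\sqrt{1-\kappa+\kappa u^2},\qquad t(u)=1-\kappa+\kappa u,\qquad\psi=s-\theta t.$$

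The function $\psi$ is strictly convex, with $\psi'(0)=-\theta\kappa<0$ and $\psi'(1)=\eta\kappa>0$. It has a unique minimizer $u_*\in(0,1)$. Write $s_*=s(u_*)$ and $t_*=t(u_*)$. Since $u_*\ne1$, Jensen's inequality gives $t_*<s_*$.

By the Schur–Horn theorem (Horn, 1954), there is a rank-$r$ orthogonal projection $P_0$ whose diagonal entries all equal $r/d$. The feasible matrix $\beta(I-(1-u_*)P_0)$ has row norms $\beta(s_*+o(1))$ and trace $\beta d(t_*+o(1))$. Centering preserves its width and changes its trace by $O(\beta)$. Optimality gives

$$\sigma-\theta\tau\le\psi(u_*)+o(1).\tag{9}$$

Since $\eta\sigma\le\sigma-\theta\tau$, we get $\sigma=O(1)$. The rows of $M$ sum to zero, and $\|M_i-M_j\|\le\sqrt{2\pi}\,w(M)$. Therefore $\|M\|_F^2=O(d\ln d)$.

**Step 4: The form of the optimum.** Apply Lemma 8 to the rows of $M$ with $N=\lfloor d/\ln^2d\rfloor$. All rows of $\tilde M=M\Pi$ have norm at most $\sigma+o(1)$, and

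$$\sum_j|M_{jj}-\tilde M_{jj}|\le\|M\|_F\|I-\Pi\|_F=o(d).\tag{10}$$

The rank of $\tilde M-I$ is at most $r'=r+2N+2=(\kappa+o(1))d$. Choose an orthogonal projection $P$ of rank $r'$ with $\tilde M(I-P)=I-P$. Set

$$u=\operatorname{tr}(\tilde MP)/r',\qquad D=I-(1-u)P.$$

Then $\tilde M-D=(\tilde M-uI)P$ is Frobenius-orthogonal to both $P$ and $I-P$, and hence to $I$ and $D$. With (10), it follows that $u=O(1)$, that $\tau=t(u)+o(1)$, and that

$$\sigma^2+o(1)\ge\frac{\|\tilde M\|_F^2}d=s(u)^2+\frac{\|\tilde M-D\|_F^2}d+o(1).$$

Comparison with (9) forces $u\to u_*$, $\sigma\to s_*$ and $\|\tilde M-D\|_F^2=o(d)$.

The squared row norms of $\tilde M$ are at most $s_*^2+o(1)$, and their average tends to $s_*^2$. So all but $o(d)$ rows of $\tilde M$, and hence of $D$, have norm $s_*+o(1)$. Since $\|D_j\|^2=1-(1-u^2)P_{jj}$, these rows have $P_{jj}=\kappa+o(1)$ and $D_{jj}=t_*+o(1)$. By (10) and Markov's inequality, all but $o(d)$ indices satisfy, uniformly,

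$$\|\tilde M_j-D_j\|=o(1),\quad\|D_j\|=s_*+o(1),\quad M_{jj}=t_*+o(1),\quad\sum_iM_{ij}^2\le\ln^2d.$$

Call these indices *good*.

**Step 5: Large sets of good rows have a large maximum.** Let $J$ be a set of $d^{1-o(1)}$ good indices. Apply Lemma 8 to $\{\tilde M_i:i\in J\}$ with $N'=\lfloor|J|/\ln d\rfloor$, and call the projection $\Pi'$. For large $d$ we have $\|D\|_{\mathrm{op}}\le1$, so

$$\sum_i\|(I-\Pi')D_i\|^2\le2N'+1=o(|J|).$$

Some $i\in J$ therefore has $\|\Pi'\tilde M_i\|\ge s_*-o(1)$. Since $\gamma_{N'}\sim\mu$, the lemma gives

$$w(\{M_i:i\in J\})\ge w(\{\tilde M_i:i\in J\})\ge(s_*-o(1))\mu.\tag{11}$$

**Step 6: The true class loses.** By Sudakov's inequality, the rows of $M$ can be partitioned into $Q=e^{O(\mu)}=d^{o(1)}$ clusters of diameter at most $\sqrt\mu$. Discard the indices that are not good, and those whose cluster contains fewer than $d/(Q\ln d)$ good indices. This removes $o(d)$ indices.

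Fix a remaining $j$. Let $J$ consist of the good indices $i\ne j$ in its cluster with $|M_{ij}|\le1/\ln d$. The last condition excludes at most $\ln^4d$ indices, so (11) applies. The function

$$G(x)=\max_{i\in J}\langle M_i-M_j,x\rangle$$

is $\sqrt\mu$-Lipschitz and has mean at least $(s_*-o(1))\mu$. With probability $1-o(1)$, both $G(x)\ge(s_*-o(1))\mu$ and $|x_j|\le\sqrt\mu$.

On this event, replace $x_j$ by any $b$ with $|b-\mu|\le\sqrt\mu$. Each term of the maximum changes by

$$(M_{ij}-M_{jj})(b-x_j)=-(t_*+o(1))\mu.$$

Since $t_*<s_*$, the function $G$ stays positive. Thus $\mathbb P(G\le0\mid x_j=b)\le\delta_d$ for some $\delta_d\to0$, uniformly in $j$ and $b$.

The model can predict $j$ only if $G\le0$, and $\mathbb P(y^*=j\mid x_j=b)=\Phi(b)^{d-1}$. Therefore

$$\mathbb P\big(y^*=j,\ G\le0,\ |x_j-\mu|\le\sqrt\mu\big)\le\int\varphi\,\min\{\delta_d,\Phi^{d-1}\}\le\sqrt{\delta_d}\int\varphi\,\Phi^{(d-1)/2}=\frac{2\sqrt{\delta_d}}{d+1}.$$

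Sum this over the remaining $j$. The discarded classes have total probability $o(1)$, and $\mathbb P(|x_{y^*}-\mu|>\sqrt\mu)\le1/\mu$. The accuracy is thus at most $2\sqrt{\delta_d}+o(1)$, which proves (c). ∎
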